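# Sparse Changes in Arbitrary Gaussian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to find the entries in which two $p$-dimensional Gaussian graphical models differ, when the difference involves at most $k$ variables. Existing guarantees with fewer than $p$ samples restrict the models themselves, through sparsity, bounded eigenvalues, incoherence, or a bounded density ratio. We show that no such restriction is needed. For any two positive definite precision matrices, $O(\alpha^{-2}\log p+\alpha^{-1}k\log(ep/k))$ samples suffice to report every change of normalized size at least $\alpha$ and no unchanged entry. For $3\le k\le p^{1/2-\gamma}$ with $\gamma>0$ fixed, this is optimal up to a constant, even for a learner who is told that one matrix is the identity. Our estimator also gives simultaneous confidence intervals of minimax width. It runs in time $p^{O(k)}$ times a polynomial in the sample size.

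## 1 Introduction

A Gaussian graphical model describes the conditional dependencies among $p$ variables through the precision matrix, the inverse of the covariance. Often the object of interest is the difference between two such matrices, called the *differential network* (Zhao et al., 2014). This difference can be sparse while both matrices are dense and badly conditioned, as in the following examples.

**(a) Gene regulation.** A disease rewires a few genes in a large network, in which many expression levels are nearly collinear.

**(b) Causal interventions.** In a linear Gaussian structural equation model, changing a few equations alters the precision matrix only on the targets and their parents. The rest of the graph may be dense, and variances may grow exponentially along directed paths.

**(c) Hidden factors.** Marginalizing over unaffected variables leaves the differential network unchanged. It typically makes both networks dense, and one pervasive factor already gives a condition number of order $p$.

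Gangrade et al. (2017) describe a widely believed "folk theorem": over broad classes of models, the sample complexity should depend on the size of the change and not on the complexity of the networks. They question it by proving lower bounds. To our knowledge, all positive results with fewer than $p$ samples assume more than sparsity of the change. This leaves a basic problem. *Can a sparse change be learned over an arbitrary Gaussian baseline, and at what cost?*

**Our Contributions.** We prove that it can, and determine the cost. Our estimator has entrywise error of order
$$\sqrt{\frac{\log p}{n}}+\frac{k\log(ep/k)}{n}$$
on the scale of partial correlations, with a universal constant (Theorem 1). For $3\le k\le p^{1/2-\gamma}$, this error is unavoidable even when the baseline is known to be the identity (Proposition 2). Thus an unknown, dense and arbitrarily ill-conditioned baseline costs only a constant factor.

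The estimator turns the two samples into one sample with two blocks of variables. It identifies variables that nearly separate the blocks, and then pads each block using that block's data alone. The padding makes the bias quadratic in the selection error, and the restriction to one block prevents the padding from overfitting.

We also show that $k$ cannot be replaced by the maximum degree of the differential network, even when all changes are strong (Proposition 3).

| | Proposition 1 | Algorithm 1 | Lower bound |
|---|---|---|---|
| Affected variables known | Yes | No | No |
| Baseline known | No | No | Yes |
| Samples | $\frac{\log p}{\alpha^2}+\frac{k}{\alpha}$ | $\frac{\log p}{\alpha^2}+\frac{k\log(ep/k)}{\alpha}$ | $\frac{\log p}{\alpha^2}+\frac{k\log(1+p/k^2)}{\alpha}$ |

*Table 1: Sample sizes, up to universal constants, for reporting all changes of strength at least $\alpha$ with no false report.*

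**Organization.** Section 2 defines the problem. Section 3 treats known affected variables, Section 4 gives the lower bounds, and Section 5 presents the main result. Extensions and related work follow in Sections 6 and 7. Proofs are in the appendices.

## 2 Problem Description

The learner observes $n$ independent samples from each of $\mathcal N(0,(\Theta^0)^{-1})$ and $\mathcal N(0,(\Theta^1)^{-1})$. The matrices $\Theta^0,\Theta^1\in\mathbb R^{p\times p}$ are positive definite and unknown, and $p\ge2$. We call $\Theta^0$ the baseline and write $\Delta=\Theta^1-\Theta^0$. A variable is *affected* if its row of $\Delta$ is nonzero. Our only assumption is that at most $k$ variables are affected, where $1\le k\le p$ is known. If $s$ entries on or above the diagonal change, at most $2s$ variables are affected.

**Strength of a Change.** Set
$$D_i=\Theta^0_{ii}+\Theta^1_{ii},\qquad \kappa_{ij}=\frac{|\Delta_{ij}|}{\sqrt{D_iD_j}} .$$
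The strength $\kappa_{ij}$ does not depend on the units of the variables. It is the two-sample version of the normalized edge strength used by Wang et al. (2010) and Misra et al. (2020).

**Objectives.** We consider three tasks.

- *Estimation.* Minimize the loss $\max_{i,j}|\hat\Delta_{ij}-\Delta_{ij}|/\sqrt{D_iD_j}$.
- *$\alpha$-detection.* Output a set that contains every $(i,j)$ with $\kappa_{ij}\ge\alpha$ and no $(i,j)$ with $\Delta_{ij}=0$.
- *Exact recovery.* Output the support of $\Delta$, under the promise that every nonzero entry has strength at least $\alpha$. This is a special case of $\alpha$-detection.

Let $n^*(p,k,\alpha)$ be the least $n$ for which some procedure solves $\alpha$-detection with probability at least $2/3$ on every instance.

**Reduction to Two Blocks.** Pair a sample $X^0$ of the first model with a sample $X^1$ of the second. Put $Y=(X^0+X^1)/2$ and $Y'=(X^1-X^0)/2$. Substituting $X^0=Y-Y'$ and $X^1=Y+Y'$ in the joint density shows that $Z=(Y,Y')$ has precision matrix
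$$\Omega=\begin{pmatrix}\Theta^0+\Theta^1&\Delta\\ \Delta&\Theta^0+\Theta^1\end{pmatrix}.$$

It therefore suffices to study the following *two-block model*. We observe samples of $Z\sim\mathcal N(0,\Omega^{-1})$, indexed by $J=J_1\sqcup J_2$ with $|J_1|,|J_2|\le p$. There are sets $U_1\subseteq J_1$ and $U_2\subseteq J_2$, each of size at most $k$, such that the cross block $\Omega_{J_1J_2}$ vanishes outside $U_1\times U_2$. The diagonal blocks are unrestricted, and $D_i=\Omega_{ii}$. The goal is to estimate the cross block.

**Notation.** We view the variables as vectors $(z_l)_{l\in J}$ in two kinds of geometry. In the *population geometry*, $z_l=Z_l$ and $\langle x,y\rangle=\mathbb E[xy]$. In the *sample geometry* of $n$ observations, $z_l\in\mathbb R^n$ is a data column and $\langle x,y\rangle=x^\top y/n$. Any $n$ or fewer columns are linearly independent almost surely.

For $A\subseteq J$, let $H_A$ be the span of $(z_l)_{l\in A}$ and $P_A$ the orthogonal projection onto it. We write $H\ominus H'$ for the orthogonal complement of $H'$ in $H$. The population and sample Gram matrices on $A$ are $\Sigma_A$ and $S_A$.

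For $i\in A$, the *dual vector* $r_i^A\in H_A$ is defined by $\langle r_i^A,z_l\rangle=\mathbf 1\{l=i\}$ for $l\in A$. Thus $\langle r_i^A,r_j^A\rangle$ is the $(i,j)$ entry of the inverse Gram matrix. For $i\in A\subseteq B$,
$$r_i^A=P_Ar_i^B,\qquad \|r_i^B-r_i^A\|^2=\|r_i^B\|^2-\|r_i^A\|^2. \tag{1}$$
In particular, $(\Sigma_A^{-1})_{ii}\le D_i$. The letters $c$ and $C$ denote positive universal constants.

## 3 Case of Known Affected Variables

If the affected variables are known, all the others can be discarded. Doing so changes the diagonal blocks of the precision matrix but preserves the cross entries.

**Proposition 1.** *Fix $i\in J_1$, $j\in J_2$ and $A\supseteq U_1\cup U_2\cup\{i,j\}$. Then $(\Sigma_A^{-1})_{ij}=\Omega_{ij}$. If $t\ge1$ and $n\ge C(|A|+t)$, then with probability at least $1-4e^{-t}$,*
$$\big|(S_A^{-1})_{ij}-\Omega_{ij}\big|\le C\Big(\sqrt{\frac tn}+\frac{|A|}{n}\Big)\sqrt{(S_A^{-1})_{ii}(S_A^{-1})_{jj}},$$
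*and $(S_A^{-1})_{ll}\le2D_l$ for all $l\in A$.*

When the affected variables are unknown, one could apply this bound to all candidate sets at once. That requires $t$ of order $k\log(ep/k)$ and gives error $\sqrt{k\log(ep/k)/n}$. Section 5 replaces this term by its square.

## 4 Lower Bounds

The first lower bound holds for the simplest possible baseline.

**Proposition 2.** *Let $p\ge17$, $3\le k\le p$ and $0<\alpha\le1/24$. Suppose that the learner is told that $\Theta^0=I$, and that*
$$n\le c\Big(\frac{\log p}{\alpha^2}+\frac k\alpha\log\Big(1+\frac p{k^2}\Big)\Big).$$
*Then every procedure fails at $\alpha$-detection with probability more than $1/3$ on some instance. The same holds for estimation with loss below $\alpha/2$.*

These instances change at most $2k$ entries on or above the diagonal. Counting entries in place of variables therefore does not improve the rate.

The second lower bound uses an unknown, ill-conditioned baseline. It shows that linear growth in $k$ persists when all changes are strong.

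**Proposition 3.** *Let $p\ge17$ and $3\le k\le p/2$. Consider exact recovery with $\alpha=1/4$ and success probability $2/3$.*

*(a) It requires $n\ge c\,k\log(ep/k)/\log k$, even if the differential network is a star.*

*(b) It requires $n\ge k-1$, even if every row of $\Delta$ has at most one nonzero entry.*

## 5 Case of Unknown Affected Variables

We now describe the estimator. It uses two independent batches of $n$ observations of $Z$.

### 5.1 Identification

For subspaces $H,H'$, let $\cos(H,H')$ be the largest inner product between vectors of norm at most one in them. For $W,A$ in one block and $B$ in the other, define
$$\rho(A,B\mid W)=\cos\big(H_{W\cup A}\ominus H_W,\;H_{W\cup B}\big).$$
This is the largest partial canonical correlation between $A$ and $B$ given $W$. In the population it vanishes when $W$ contains the affected variables of its block. We choose $W$ to make it uniformly small in the first batch. The chosen set may miss affected variables whose joint effect is weak.

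### 5.2 Padding

Missed variables bias the estimate of entry $(i,j)$ at first order if they help to predict $z_i$ or $z_j$ within a block. Since the blocks are dense, we cannot include all useful predictors. We instead add variables until no $k$ further ones increase the squared norm of the dual vector by much. That squared norm stays below $2D_i$ with high probability, so one of $L$ greedy rounds must have a gain of at most $2D_i/L$.

---

**Algorithm 1**

*Input:* two batches of $n$ observations, and $k$. Set $\lambda=\log(2ep/k)$ and $L=\lfloor n/(2^{12}k\lambda)\rfloor$. Break all ties by a fixed order.

1. **Identification (first batch).** Choose $W_1\subseteq J_1$ with $|W_1|\le k$ to minimize
$$\max\{\rho(A,B\mid W_1):A\subseteq J_1,\ B\subseteq J_2,\ |A|,|B|\le k\}.$$
Choose $W_2\subseteq J_2$ in the same way, with the blocks exchanged.

2. **Padding (second batch).** For each $b\in\{1,2\}$ and $i\in J_b$, write $g(V)=\|r_i^V\|^2$ and do the following.
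   - Set $V_0=W_b\cup\{i\}$.
   - For $\ell=0,\dots,L-1$, obtain $V_{\ell+1}$ by adding at most $k$ elements of $J_b$ to $V_\ell$ so as to maximize $g$.
   - Let $\ell^*<L$ minimize $g(V_{\ell+1})-g(V_\ell)$.
   - Set $a_i=r_i^{V_{\ell^*}}-r_i^{V_0}$ and $G_i=g(V_L)$.

3. **Estimation (second batch).** For $i\in J_1$ and $j\in J_2$, put $W=W_1\cup W_2\cup\{i,j\}$ and output
$$\hat\Omega_{ij}=2\langle r_i^W,r_j^W\rangle-\langle r_i^W+a_i,\;r_j^W+a_j\rangle .$$
Also output the scale $\hat s_{ij}=s_is_j$, where $s_l^2=G_l+\|r_l^W\|^2$ for $l\in\{i,j\}$.

---

### 5.3 Error Bounds

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $\delta\in(0,1/2]$, suppose that $n\ge C_0\big(k\log(ep/k)+\log(p/\delta)\big)$, and put*
$$\varepsilon=\sqrt{\frac{\log(p/\delta)}{n}}+\frac{k\log(ep/k)}{n}.$$
*In every two-block model, with probability at least $1-\delta$, Algorithm 1 satisfies*
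$$|\hat\Omega_{ij}-\Omega_{ij}|\le C_0\,\varepsilon\,\hat s_{ij}\qquad\text{and}\qquad \hat s_{ij}\le4\sqrt{D_iD_j}$$
*for all $i\in J_1$ and $j\in J_2$.*

The radius $C_0\varepsilon\hat s_{ij}$ is computed from the data, so the learner does not need to know or estimate $D_i$. For detection, report the entries with $|\hat\Omega_{ij}|>C_0\varepsilon\hat s_{ij}$. On the event of the theorem, this reports no zero entry and every entry of strength above $8C_0\varepsilon$. Combining this with Proposition 2 gives the sample complexity.

**Corollary 1.** *For all $1\le k\le p$ and $0<\alpha\le1$,*
$$n^*(p,k,\alpha)\le C\Big(\frac{\log p}{\alpha^2}+\frac{k\log(ep/k)}{\alpha}\Big).$$
*If $p\ge17$, $3\le k\le p^{1/2-\gamma}$ and $\alpha\le1/24$, then, with constants depending only on $\gamma>0$,*
$$n^*(p,k,\alpha)\asymp\Big(\frac1{\alpha^2}+\frac k\alpha\Big)\log p .$$

The upper bound also applies to exact recovery. For that task it is optimal up to a constant when $k\le1/\alpha$, because the instances giving the first term of Proposition 2 satisfy the promise. For constant $\alpha\le1/4$, it is optimal up to a factor $\log k$ by Proposition 3(a).

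## 6 Extensions

**A Single Network.** Take $J_2=\{j\}$ and let $J_1$ contain all other variables of one Gaussian model. Theorem 1 estimates the off-diagonal entries in column $j$ of its precision matrix, with $k$ a bound on the degree of $j$. This gives the entrywise rate of Ren et al. (2015) without eigenvalue bounds and without sparsity of the other columns.

**Unknown Means.** Replace disjoint pairs of observations from the same model by their difference divided by $\sqrt2$. This removes the mean and halves the sample size.

**Unknown $k$.** Estimation adapts to $k$ by the method of Lepski (1991). Run Algorithm 1 with confidence parameter $\delta/p$ for every value $k'$ that meets the sample size condition, and suppose that $k$ is among them. For each entry, intersect the intervals over all such $k'\ge k_0$, where $k_0$ is the least value giving a nonempty intersection. With probability at least $1-\delta$, all intervals with $k'\ge k$ contain the true entry, so $k_0\le k$. Any point of the intersection then has error at most twice the radius for $k$.

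## 7 Related Work

**Differential Networks.** Zhao et al. (2014) estimate $\Delta$ directly, assuming a bounded $\ell_1$ norm and weak correlations between variables. Yuan et al. (2017) assume irrepresentability, and Cai and Zhang (2021) assume bounded eigenvalues. The density ratio methods of Liu et al. (2017) and Kim et al. (2021) apply beyond Gaussian models, under conditions on the ratio and on the Hessian of the loss. These methods run in polynomial time, which ours does not. Gangrade et al. (2017) give lower bounds for Gaussian and Ising change detection. For Ising models, Gangrade et al. (2020) show that detecting a sparse change can be as hard as learning the whole network.

**Learning without Condition Numbers.** Misra et al. (2020) learn a single network of degree $d$ from $O(d\alpha^{-2}\log p)$ samples in time $p^{O(d)}$, with no eigenvalue assumption. Kelner et al. (2020) give efficient algorithms for attractive and walk-summable models. Both works require the network itself to be sparse.

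**Techniques.** Comparing variances through the correlation of a sum and a difference goes back to Pitman (1939) and Morgan (1939). Making bias a product of two errors is the principle behind double selection (Belloni et al., 2014) and debiased regression (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). Padding an identified set to cover affected variables that were missed is a device used for bandits by Hsieh et al. (2022), with a different padding rule. Our rule is an energy increment argument, like the greedy neighborhood search of Bresler (2015).

The Fano arguments in Appendix B follow Wang et al. (2010), and the mixture argument follows Ren et al. (2015). Proposition 3(b) uses the difficulty of estimating a residual variance under an unknown design covariance, which was studied by Verzelen and Gassiat (2018).

## 8 Concluding Remarks

Sparse changes between Gaussian networks can be learned with no assumption on the networks. For $3\le k\le p^{1/2-\gamma}$, we determined the optimal rates of estimation and detection, and they are the same as for a known identity baseline.

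Three questions remain. Our bounds do not match for larger $k$. Under the promise of exact recovery, they leave a gap when $1/k\ll\alpha\ll1$. Finally, we do not know what sample size is achievable in polynomial time over an arbitrary baseline.

## Appendix A. Proofs for Upper Bound Results

We compare Algorithm 1 with the estimator of Proposition 1, in four steps.

1. Sample and population geometries agree on all small sets (Section A.1).
2. The identified sets nearly separate the two blocks (Section A.3).
3. The part of the error that lies in the span of the affected and identified variables is a product of two small terms (Section A.4).
4. The remaining part comes from vectors with uniformly random directions (Section A.5).

### A.1 Concentration Bounds

We use two published facts.

- For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+\sqrt{2t}$ of $\sqrt n$, with probability at least $1-2e^{-t}$ (Davidson and Szarek, 2001, Theorem II.13).
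- If $\theta$ is uniform on the unit sphere of $\mathbb R^N$ and $v$ is a unit vector, then $\mathbb P(|\theta^\top v|>x)\le2e^{-Nx^2/2}$ (Ball, 1997, Lemma 2.2).

We identify vectors in different geometries through their coefficients. A batch is *$\eta$-isometric* on a subspace if every squared sample norm there lies within a factor $1\pm\eta$ of its population value.

Apply the first fact to a basis that is orthonormal in the population. With probability at least $1-2e^{-t}$, a batch is $\eta$-isometric on a fixed $m$-dimensional subspace with
$$\eta=8\sqrt{(m+t)/n}, \tag{2}$$
provided this is at most $1$.

For $m\ge k$, there are at most $e^{m\lambda}$ subsets of $J$ of size $\min(m,|J|)$. Use the first fact with $t+m\lambda$ in place of $t$, and note that $\lambda\ge1$. With probability at least $1-2e^{-t}$, a batch is $\eta$-isometric on every $H_A$ with $|A|\le m$, where
$$\eta=8\sqrt{(m\lambda+t)/n}, \tag{3}$$
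again provided this is at most $1$. Neither bound depends on $\Omega$.

### A.2 Known Affected Variables: Proof of Proposition 1

Let $R=J\setminus A$. The Schur complement formula gives
$$\Sigma_A^{-1}=\Omega_{AA}-\Omega_{AR}\Omega_{RR}^{-1}\Omega_{RA}.$$
Since $R$ avoids $U_1\cup U_2$, the matrix $\Omega_{RR}$ is block diagonal. For the same reason, $\Omega_{iR}$ is supported in $J_1$ and $\Omega_{Rj}$ is supported in $J_2$. The $(i,j)$ entry of the correction is therefore zero.

Write $S_A=\Sigma_A^{1/2}(I+E)\Sigma_A^{1/2}$, $u=\Sigma_A^{-1/2}e_i$ and $v=\Sigma_A^{-1/2}e_j$. Apply (2) to $H_A$ and to the subspace corresponding to the span of $u$ and $v$. With probability at least $1-4e^{-t}$,
$$\|E\|\le8\sqrt{(|A|+t)/n}\le\tfrac12,\qquad |u^\top Ev|\le8\sqrt{(2+t)/n}\;|u||v| .$$
Since $(I+E)^{-1}=I-E+E^2(I+E)^{-1}$,
$$|(S_A^{-1})_{ij}-\Omega_{ij}|\le|u^\top Ev|+2\|E\|^2|u||v| .$$
Finally, $|u|^2=(\Sigma_A^{-1})_{ii}$ and $|v|^2=(\Sigma_A^{-1})_{jj}$, and each $(S_A^{-1})_{ll}$ is within a factor $2$ of $(\Sigma_A^{-1})_{ll}\le D_l$. Both claims follow. ∎

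### A.3 Identification

The lemmas below also hold with the blocks exchanged.

**Lemma 1.** *In the population geometry:*

*(a) $H_{J_1}\ominus H_{U_1}$ is orthogonal to $H_{J_2}$. Hence $\rho(A,B\mid U_1)=0$ for all $A\subseteq J_1$ and $B\subseteq J_2$.*

*(b) If $W\subseteq W'\subseteq J_1$, then $\rho(A,B\mid W')\le\rho(U_1,U_2\mid W)$ for all such $A$ and $B$.*

*Proof.* The conditional mean $\mathbb E[Z_{J_2}\mid Z_{J_1}]=-\Omega_{J_2J_2}^{-1}\Omega_{J_2J_1}Z_{J_1}$ involves only $Z_{U_1}$. Thus $P_{J_1}H_{J_2}\subseteq H_{U_1}$, which proves (a).

For (b), let $d_A(y)$ be the squared distance from $y$ to $H_A$. The projection of $y$ onto $H_{W\cup A}\ominus H_W$ has squared norm $d_W(y)-d_{W\cup A}(y)$. It is unchanged when an element of $H_W$ is added to $y$. Hence $\rho(A,B\mid W)\le\rho$ if and only if
$$d_{W\cup A}(y)\ge(1-\rho^2)\,d_W(y)\quad\text{for all }y\in H_B. \tag{4}$$

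Let $\rho=\rho(U_1,U_2\mid W)$. Split $y\in H_{J_2}$ as $u+v$, with $u\in H_{U_2}$ and $v\in H_{J_2}\ominus H_{U_2}$. By (a) for the second block, $v$ is orthogonal to $H_{J_1}$. Also $P_{J_1}u\in H_{U_1}$. Therefore
$$d_{J_1}(y)=\|v\|^2+d_{W\cup U_1}(u)\ge\|v\|^2+(1-\rho^2)d_W(u)\ge(1-\rho^2)d_W(y).$$
Since $d_{W'\cup A}(y)\ge d_{J_1}(y)$ and $d_W(y)\ge d_{W'}(y)$, criterion (4) proves (b). ∎

**Lemma 2.** *Suppose that two inner products on $H_{W\cup A\cup B}$ satisfy $|\langle x,x\rangle'-\langle x,x\rangle|\le\eta\langle x,x\rangle$ for all $x$, with $\eta\le1/2$. Then the corresponding values of $\rho(A,B\mid W)$ satisfy $\rho'\le2(\rho+\eta)$.*

*Proof.* Put $\bar\rho=2(\rho+\eta)$. We may assume that $\bar\rho<1$. Let $w\in H_{W\cup A}$ be orthogonal to $H_W$ in the primed geometry, and let $x=w-P_Ww$. Then $w=x-P'_Wx$.

The difference of the two inner products is a symmetric form of norm at most $\eta$. So for $y\in H_{W\cup B}$,
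$$|\langle x,y\rangle'|\le(\rho+\eta)\|x\|\|y\|\le\bar\rho\,\|x\|'\|y\|' .$$
With all norms now taken in the primed geometry, it follows that
$$\|P'_{W\cup B}w\|^2=\|P'_{W\cup B}x\|^2-\|P'_Wx\|^2\le\bar\rho^2\big(\|x\|^2-\|P'_Wx\|^2\big)=\bar\rho^2\|w\|^2 .$$
This is the claim. ∎

### A.4 Bias

Fix $i\in J_1$ and $j\in J_2$. Sections A.4 and A.5 use the geometry of the second batch. Define
$$A_1=W_1\cup U_1\cup\{i\},\qquad A_2=W_2\cup U_2\cup\{j\},\qquad A=A_1\cup A_2,$$
$$\psi_i=r_i^W+P_{A_1}a_i,\qquad\psi_j=r_j^W+P_{A_2}a_j .$$
Note that $W\subseteq A$ and $|A|\le6k$.

**Lemma 3.** *Suppose that $\rho(A_1,A_2\mid W\cap J_1)$ and $\rho(A_2,A_1\mid W\cap J_2)$ are at most $\rho_*\le1/4$. Then $\|r_i^A\|\le3s_i$, $\|r_j^A\|\le3s_j$, and*
$$\big|2\langle r_i^W,r_j^W\rangle-\langle\psi_i,\psi_j\rangle-\langle r_i^A,r_j^A\rangle\big|\le\big(4\rho_*+L^{-1/2}\big)^2s_is_j .$$

*Proof.* The vector $r_i^A$ is orthogonal to $H_{A_2}$, and $P_Wr_i^A=r_i^W$. Hence $\langle r_i^A,\psi_j\rangle=\langle r_i^W,r_j^W\rangle$. The same holds with $i$ and $j$ exchanged, so
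$$\langle r_i^A-\psi_i,\;r_j^A-\psi_j\rangle=\langle r_i^A,r_j^A\rangle-2\langle r_i^W,r_j^W\rangle+\langle\psi_i,\psi_j\rangle. \tag{5}$$
By symmetry, it remains to bound $\|r_i^A-\psi_i\|$ and $\|r_i^A\|$.

Let $V_0,\dots,V_L$ be the padding sets of $i$, so that $V_0=W\cap J_1$. Set
$$\zeta=r_i^{A_1}-r_i^{V_0},\qquad e=r_i^A-r_i^W-\zeta .$$
Then $r_i^A-\psi_i=e+(\zeta-P_{A_1}a_i)$. The set $A_1=V_0\cup U_1$ is a candidate in the first greedy round. Therefore $\|\zeta\|^2\le g(A_1)\le G_i\le s_i^2$.

*Padding error.* Write $V=V_{\ell^*}$. Since $A_1\subseteq V\cup U_1$, equation (1) gives
$$\zeta-P_{A_1}a_i=P_{A_1}\big(r_i^{V\cup U_1}-r_i^V\big).$$
The set $V\cup U_1$ is a candidate for $V_{\ell^*+1}$, and the $L$ increments of $g$ sum to at most $G_i$. Thus
$$\|\zeta-P_{A_1}a_i\|^2\le g(V\cup U_1)-g(V)\le G_i/L. \tag{6}$$

*Identification error.* Put $R_0=H_W$ and $R_b=H_{A_b}\ominus H_{W\cap J_b}$ for $b=1,2$. These three spaces span $H_A$. By hypothesis, their pairwise cosines are at most $\rho_*$. Let $Q_b$ be the orthogonal projection onto $R_b$.

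We have $Q_0r_i^A=r_i^W$, $Q_1r_i^A=\zeta$ and $Q_2r_i^A=0$. Consequently,
$$Q_0e=-Q_0\zeta,\qquad Q_1e=-Q_1r_i^W,\qquad Q_2e=-Q_2(r_i^W+\zeta).$$
Their norms are at most $\rho_*s_i$, $\rho_*s_i$ and $2\rho_*s_i$, respectively.

Write $e=f_0+f_1+f_2$ with $f_b\in R_b$. The cosine bounds give $\|e\|^2\ge(1-2\rho_*)\sum_b\|f_b\|^2\ge\frac12\sum_b\|f_b\|^2$. Hence
$$\|e\|^2=\sum_b\langle Q_be,f_b\rangle\le\sqrt6\,\rho_*s_i\cdot\sqrt2\,\|e\| ,$$
so $\|e\|\le4\rho_*s_i$.

Together with (6), this gives $\|r_i^A-\psi_i\|\le(4\rho_*+L^{-1/2})s_i$. Also $\|r_i^A\|\le\|r_i^W\|+\|\zeta\|+\|e\|\le3s_i$. The Cauchy–Schwarz inequality applied to (5) completes the proof. ∎

### A.5 Noise

The next lemma needs no union bound over the padding sets, although they are large and depend on the data.

**Lemma 4.** *Suppose that $n\ge12k$. Conditionally on the first batch, with probability at least $1-4e^{-t}$,*
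$$\big|\langle r_i^W+a_i,\;r_j^W+a_j\rangle-\langle\psi_i,\psi_j\rangle\big|\le8\sqrt{t/n}\;s_is_j .$$

*Proof.* Given the first batch, the sets $W$, $A_1$ and $A_2$ are fixed. Let $b_i=a_i-P_{A_1}a_i$ and $b_j=a_j-P_{A_2}a_j$. The difference to be bounded equals
$$\langle b_i,\;r_j^W+a_j\rangle+\langle\psi_i,b_j\rangle .$$

For the first term, condition also on the columns indexed by $A_1\cup J_2$. This determines $r_j^W+a_j$. Since $A_1\supseteq U_1$, Lemma 1(a) shows that the other columns of the first block have the form $\mathbf Z_{A_1}B+E$. Here $\mathbf Z_{A_1}$ is the matrix of columns in $A_1$, the matrix $B$ is fixed, and $E$ has independent, identically distributed centered Gaussian rows that are independent of the conditioning.

Let $O$ be an orthogonal map of $\mathbb R^n$ that fixes $H_{A_1}$ pointwise. Applying $O$ to all columns of the first block preserves their conditional law, because $OE$ has the law of $E$. It also preserves their Gram matrix, and hence the padding sets of $i$. It therefore maps $a_i$ to $Oa_i$ and $b_i$ to $Ob_i$.

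Thus the conditional law of $b_i$ is rotation invariant in $H_{A_1}^\perp$, a space of dimension at least $n/2$. By the spherical bound, with probability at least $1-2e^{-t}$,
$$|\langle b_i,r_j^W+a_j\rangle|\le2\sqrt{t/n}\;\|b_i\|\,\|r_j^W+a_j\|\le4\sqrt{t/n}\;s_is_j .$$
The last step uses $\|b_i\|^2\le\|a_i\|^2\le G_i$ and $\|a_j\|^2\le G_j$.

For the second term, condition instead on the columns indexed by $J_1\cup A_2$. These determine $\psi_i$, and $\|\psi_i\|\le2s_i$. The same argument gives the same bound. ∎

### A.6 Unknown Affected Variables: Proof of Theorem 1

Put $t=\log(14p^2/\delta)$ and $\eta=20\sqrt{(k\lambda+t)/n}$. If $C_0$ is large enough, then
$$18\eta\le\tfrac14,\qquad t\le 2^{-12}n,\qquad L\ge1,\qquad 1/L\le2^{13}k\lambda/n .$$
By (3), the following events hold together with probability at least $1-6e^{-t}$.

- Both batches are $\eta$-isometric on all sets of at most $6k$ variables.
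- The second batch is $\frac14$-isometric on all sets of at most $(L+2)k\le3Lk$ variables.

Assume that they hold. We have $|V_L|\le(L+2)k$, $|W|\le6k$, and $(\Sigma_V^{-1})_{ii}\le D_i$ for every $V\ni i$. Hence $G_i\le2D_i$ and $\|r_i^W\|^2\le2D_i$, and likewise for $j$. This proves the bound on $\hat s_{ij}$.

By Lemmas 1(a) and 2, the identification objective is at most $2\eta$ at the candidate $U_1$. Therefore $\rho(U_1,U_2\mid W_1)\le2\eta$ in the first batch. Population squared norms are within a factor $1\pm2\eta$ of those in this batch, so Lemma 2 gives $\rho(U_1,U_2\mid W_1)\le8\eta$ in the population.

Lemma 1(b) then bounds the population value of $\rho(A_1,A_2\mid W\cap J_1)$ by $8\eta$, for every pair $(i,j)$. By Lemma 2 once more, its value in the second batch is at most $18\eta$. The same argument applies to the other block. Thus Lemma 3 holds with $\rho_*=18\eta$.

Given the first batch, the set $A$ is fixed for each pair $(i,j)$. Apply Proposition 1 and Lemma 4 to the second batch for all pairs. The total failure probability is at most $(6+8p^2)e^{-t}\le\delta$. Outside the failure events, adding the bounds of Lemma 4, Lemma 3 and Proposition 1 gives
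$$|\hat\Omega_{ij}-\Omega_{ij}|\le\Big[8\sqrt{\frac tn}+\big(72\eta+L^{-1/2}\big)^2+9C\Big(\sqrt{\frac tn}+\frac{6k}n\Big)\Big]s_is_j .$$
The bracket is at most a universal constant times $\sqrt{t/n}+k\lambda/n$, and hence at most $C_0\varepsilon$. ∎

## Appendix B. Proofs for Lower Bounds

We use Fano's inequality in the following form. If $N$ distributions each have Kullback–Leibler divergence at most $K$ to a common reference, the average probability of identifying the true one is at most $(K+\log2)/\log N$. We also use
$$\mathrm{KL}\big(\mathcal N(0,\Theta^{-1})\,\|\,\mathcal N(0,I)\big)=\tfrac12\big(\operatorname{tr}\Theta^{-1}-p+\log\det\Theta\big). \tag{7}$$

### B.1 Known Baseline: Proof of Proposition 2

It suffices to prove the two terms separately. The baseline sample carries no information here.

*First term.* For $l=2,\dots,p$, let $\Theta^1=I+2\alpha(e_1e_l^\top+e_le_1^\top)$. The only changed edge has strength $\alpha$. Successful detection identifies $l$, and so does estimation with loss below $\alpha/2$. By (7), the divergence per sample is at most $4\alpha^2$. If $n\le\log(p-1)/(16\alpha^2)$, Fano's inequality bounds the average success probability by $1/2$.

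*Second term.* Put $m=k-2$, $q=p-2$ and $r=3\alpha\le1/8$. Write an observation as $(x_1,x_2,w)$ with $w\in\mathbb R^q$. Under the null, $\Theta^1=I$. Under the alternative, draw a uniform $m$-subset $T$ of $\{1,\dots,q\}$, set $h_T=\sqrt{r/m}\,\mathbf 1_T$, and let $\Theta^1$ be the matrix of the quadratic form
$$x_1^2+x_2^2+|w-(x_1+x_2)h_T|^2 .$$
Exactly $k$ variables are affected. Moreover $\Delta_{12}=r$ and $D_1=D_2=2+r$, so $\kappa_{12}\ge\alpha$. Successful detection distinguishes the two hypotheses. Estimation with loss below $\alpha/2$ does too, by comparing $\hat\Delta_{12}$ with $\alpha$.

The likelihood ratio of one observation is
$$\Lambda_T=\exp\big((x_1+x_2)h_T^\top w-r(x_1+x_2)^2/2\big).$$
Integrating under the null, first over $w$ and then over $(x_1,x_2)$, gives
$$\mathbb E_0[\Lambda_T\Lambda_{T'}]=(1-4h_T^\top h_{T'})^{-1/2}\le\exp\big(4r|T\cap T'|/m\big).$$
For independent $T$ and $T'$, the overlap is hypergeometric. Its moment generating function is at most that of $\mathrm{Bin}(m,m/q)$ (Hoeffding, 1963, Theorem 4). The $\chi^2$ divergence of the $n$-sample mixture from the null therefore satisfies
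$$1+\chi^2\le\exp\Big(\frac{m^2}{q}\big(e^{4nr/m}-1\big)\Big).$$
If $n\le\frac m{12\alpha}\log\big(1+\frac q{16m^2}\big)$, then $\chi^2\le e^{1/16}-1$. The total variation distance is then below $1/3$, so no test succeeds with probability $2/3$ under both hypotheses. Finally, $m\ge k/3$, and concavity gives $\log(1+q/(16m^2))\ge\frac1{32}\log(1+p/k^2)$. ∎

### B.2 Strong Changes: Proof of Proposition 3

*(a)* For each $(k-1)$-subset $T$ of $\{2,\dots,p\}$, let $u=\mathbf 1_T$ and
$$\Theta^0=I+uu^\top+e_1e_1^\top,\qquad\Theta^1=I+(u+e_1)(u+e_1)^\top .$$
Then $\Delta=e_1u^\top+ue_1^\top$ is a star whose edges have strength $1/4$. Both matrices dominate $I$, and their determinants are $2k$ and $k+1$. By (7), one pair of observations has divergence at most $\log(2k)$ to a pair of standard Gaussians. Fano's inequality requires
$$n\log(2k)+\log2\ge\tfrac23\log\binom{p-1}{k-1},$$
which proves (a).

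*(b)* Suppose that $n\le m:=k-2$. Let $W=\{1,2\}$ and $R=\{3,\dots,k\}$. The other variables are independent standard Gaussians in both models.

Draw $B\in\mathbb R^{m\times m}$ and $F\in\mathbb R^{m\times2}$ with independent standard Gaussian entries. Given these matrices, define the baseline by
$$x_R=B^\top\omega,\qquad x_W=MF^\top\omega+\xi ,$$
where $\omega\sim\mathcal N(0,I_m)$ and $\xi\sim\mathcal N(0,K^{-1})$ are independent and $M>0$. The two hypotheses are $K=I_2$ and $K=I_2+\frac12(e_1e_2^\top+e_2e_1^\top)$. Since $B$ is invertible almost surely, $\Theta^0_{WW}=K$.

The baseline sample has the form $(\Gamma B,\;M\Gamma F+\Xi)$, where $\Gamma\in\mathbb R^{n\times m}$ has full row rank almost surely. Given $(\Gamma,B)$, the matrix $\Gamma F$ has a nondegenerate Gaussian law on $\mathbb R^{n\times2}$. Under either hypothesis, the law of $\Gamma F+\Xi/M$ converges to it in total variation as $M\to\infty$. By dominated convergence, we can fix $M$ so that the two marginal laws of the baseline sample are within $1/10$ in total variation.

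Obtain $\Theta^1$ from $\Theta^0$ by replacing its $WW$ block with $I_2$ and adding $M'I$ to its $RR$ block. Each row of $\Delta$ has at most one nonzero entry. The entry $\Delta_{12}$ is zero under the first hypothesis and has strength $1/4$ under the second.

Now let $M'\to\infty$. With probability tending to one over $(B,F)$, the matrix $\Theta^1$ is positive definite and all diagonal changes have strength at least $1/4$. Condition on this event, which changes the priors by $o(1)$ in total variation.

After $x_R$ is multiplied by $\sqrt{M'}$, the precision matrix of the second model tends to $I$ for almost every $(B,F)$. So the second sample approaches, in total variation, a law that depends on neither $(B,F)$ nor the hypothesis. The two laws of the full data are therefore within $1/10+o(1)<1/3$. No procedure can decide whether $\Delta_{12}=0$ with probability $2/3$ under both hypotheses. ∎
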